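\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{Shape theory under arbitrary covariance\\ and arbitrary generator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work obtains the exact shape density of a noncentral elliptical figure in any
dimension, for any covariance matrix and any density generator, with and without
reflection. The series involve only zonal polynomials of one matrix argument and their
derivatives. In the Gaussian case an explicit truncation bound gives the likelihood to any
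relative accuracy, at polynomial cost in each fixed dimension. We also prove that shape
alone determines the Gaussian mean and covariance, up to scale and an orthogonal
transformation. This holds for every Kronecker covariance with at least four landmarks,
and for generic unrestricted parameters with at least $K+5$ landmarks in $K$ dimensions.
An example shows that genericity is needed.
\end{abstract}

\section{Introduction}

Exact shape distributions have been obtained along two lines. In the plane,
\citet{DM91} solved the Gaussian problem for a general covariance matrix. In higher
dimensions, \citet{GM93} used zonal polynomials for Gaussian models with covariance
$\Sigma\otimes I_K$, and \citet{DGR03} considered elliptical models; see \citet{DKPW21}
for regression with that covariance structure. For a Gaussian covariance
$\Sigma\otimes\Theta$, the reflection size-and-shape is a noncentral matrix quadratic
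form. Its known expansions use polynomials of several matrix arguments (\citet{Ha72},
\citet{Kh77}, \citet{Da80}). Non-Kronecker covariances occur in current applications, such
as the planar model of \citet{Sa26}, where the similarity transformations are simulated.

\citet{DC10a} proposed zonal polynomial densities for the elliptical model with covariance
$\Sigma\otimes\Theta$. They replace the figure $X$ by $X\Theta^{-1/2}$, so their theorems
describe the shape of the transformed figure. This cannot be computed from the shape of
$X$ unless $\Theta$ is scalar. They also need a convergent Taylor expansion of the
generator. The number of terms required for a given accuracy is posed as an open problem
in \citet[Section 6]{DC10b}, following \citet{KE06}.

Here we treat the shape of $X$ itself. The main result, Theorem \ref{th:shape}, gives its
density with no Kronecker structure, no condition on the rank of the mean and no regularity
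of the generator. The truncation problem is solved for the general Gaussian model. Even
for covariance $\Sigma\otimes I_K$, the degree required at noncentrality $\delta^2$ is
reduced from order $\delta^2$ to $O(\delta\sqrt{\log\delta})$.

A larger family of densities is useful only if its parameters can be recovered.
Identifiability has been studied when size is observed (\citet{Le93}, \citet{LM02},
\citet{DC17}), and discussed for planar shape by \citet{KW10}. Theorem \ref{th:id}
establishes it for Gaussian models from shape alone, in every dimension. To our knowledge,
neither the general density nor this identifiability result was available.

Section \ref{sec:size} sets out the method and the size-and-shape density, and Section
\ref{sec:shape} gives the shape density. Reflection is excluded in Section \ref{sec:nr},
and the central case appears in Section \ref{sec:central}. Section \ref{sec:models}
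contains particular models and their truncation errors. Identifiability is proved in
Section \ref{sec:id}.

\section{Main principle and size-and-shape density}\label{sec:size}

Let $X:N\times K$ be a figure with $N\ge3$ landmarks. Put $p=N-1$, $M=pK$ and $Y=LX$,
where $L$ is the sub-Helmert matrix. Write $\ip AB=\tr A'B$, with norm $\|\cdot\|$, and
$|A|$ for the determinant of a matrix or operator. We suppose that $Y$ has density
$$
 \varphi(Y)=|\Xi|^{-1/2}h\big(\ip{Y-\mu}{\Xi^{-1}(Y-\mu)}\big).
$$
Here $\Xi$ is any positive definite operator on $\RR^{p\times K}$, called the covariance,
and $h\ge0$ is any Borel function with
$$
 \omega\int_0^\infty r^{M-1}h(r^2)\,dr=1,\qquad \omega=2\pi^{M/2}/\Gamma(M/2).
$$
The operator $Y\mapsto\Sigma Y\Theta$ is denoted by $\Sigma\otimes\Theta$. The
noncentrality is $\delta^2=\ip\mu{\Xi^{-1}\mu}$.

Let $G=O(K)$ (reflection included) or $G=SO(K)$ (reflection excluded), with Haar
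probability measure $dH$. The size-and-shape is the orbit $YG$, and the shape is the orbit
of $Y/\|Y\|$. Their densities are taken with respect to the images of Lebesgue measure and
of the uniform probability $\sigma$ on the unit sphere. Averaging over $G$ and passing to
polar coordinates shows that these densities are, respectively,
\begin{equation}\label{eq:orbit}
 F(R)=\int_G\varphi(RH)\,dH,\qquad
 f(W)=\omega\int_0^\infty r^{M-1}F(rW)\,dr,\quad\|W\|=1 .
\end{equation}

SVD coordinates only introduce a factor free of parameters. Let $G=O(K)$, $m=\min(p,K)$,
and let $Y=V'DP$ be the nonsingular part of the SVD. Put $R=V'D$, completed by zero columns
if $p<K$. By the Jacobian in \citet[Lemma 2.2]{DC10a}, the joint density of $(V,D)$ is
\begin{equation}\label{eq:svd}
 \frac{\pi^{mK/2}}{\Gamma_m(K/2)}\,|D|^{p+K-2m}\prod_{i<j}(D_i^2-D_j^2)\;F(R).
\end{equation}

Our principle is to leave the figure unchanged and to expand about a covariance which
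commutes with $G$. \citet{Ru62} used this device for scalar quadratic forms. Choose a
positive definite $\Sigma:p\times p$ and $\eta\ge1$ such that
$$
 \Sigma\otimes I_K\le\Xi\le\eta\,\Sigma\otimes I_K .
$$
One may always take $\Sigma=\lambda_{\min}(\Xi)I_p$. If $\Xi=\Sigma_0\otimes\Theta$, one
may take $\Sigma=\lambda_{\min}(\Theta)\Sigma_0$, with $\eta$ the condition number of
$\Theta$. For $R:p\times K$ define
$$
 s=\tr R'\Sigma^{-1}R,\qquad A_R=R'(\Xi^{-1}\mu),\qquad
 B_RH=R'\{\Sigma^{-1}RH-\Xi^{-1}(RH)\}.
$$
Thus $A_R$ is a $K\times K$ matrix and $B_R$ is a self-adjoint operator on
$\RR^{K\times K}$. For $H\in G$ put
$$
 a=\ip{RH}{\Xi^{-1}(RH)},\qquad b=\ip{A_R}H=\ip{RH}{\Xi^{-1}\mu},\qquad
 \beta=\ip H{B_RH}.
$$
Then
\begin{equation}\label{eq:ab}
 a=s-\beta,\qquad s/\eta\le a\le s,\qquad |b|\le\delta\sqrt a .
\end{equation}

All the series will be built from the polynomials
$$
 Z_d(A)=\frac1{d!}\int_G\ip AH^d\,dH,\qquad A:K\times K.
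$$
For $G=O(K)$ they vanish when $d$ is odd, and by \citet{Ja64}
\begin{equation}\label{eq:james}
 Z_{2t}(A)=\sum_{\kappa\vdash t}\frac{C_\kappa(\frac14AA')}{t!\,(\frac12K)_\kappa}.
\end{equation}
Here $C_\kappa$ is the zonal polynomial, $(c)_\kappa=\prod_i(c-\frac{i-1}2)_{\kappa_i}$,
and partitions have at most $K$ parts. The formula for $SO(K)$ is given in Lemma
\ref{lem:so}.

Let $\partial$ be the matrix of partial derivatives with respect to the entries of $A$,
and let $\Delta_R=\ip\partial{B_R\partial}$. Define
$$
 Z_{ij}(R)=\frac1{i!}\big(\Delta_R^{\,i}Z_{2i+j}\big)(A_R).
$$
The familiar device of differentiating with respect to a linear term now evaluates the
mixed integrals which would otherwise call for invariant polynomials.

\begin{lem}\label{lem:mixed}
For all $i,j\ge0$, $\displaystyle\int_G\beta^ib^j\,dH=i!\,j!\,Z_{ij}(R)$.
\end{lem}
\begin{proof}
For $d\ge2$ we have $\Delta_R\ip AH^d/d!=\beta\ip AH^{d-2}/(d-2)!$. Apply this $i$ times,
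starting at $d=2i+j$, and integrate over $G$.
\end{proof}

\begin{thm}\label{th:size}
Suppose that $h$ extends holomorphically to $\mathrm{Re}\,y>0$. For every $R$ whose orbit
contains neither $\mu$ nor $-\mu$, the size-and-shape density is
\begin{equation}\label{eq:size}
 F(R)=|\Xi|^{-1/2}\sum_{n=0}^\infty(-1)^nh^{(n)}(s+\delta^2)\sum_{i+j=n}2^jZ_{ij}(R).
\end{equation}
\end{thm}
\begin{proof}
The argument of $h$ in $\varphi(RH)$ is $y=a-2b+\delta^2=s+\delta^2-(\beta+2b)$. Both $y$
and $a+2b+\delta^2$ are positive, because $RH\ne\pm\mu$. Their sum is at most
$2(s+\delta^2)$. Hence $y$ ranges over a compact subset of $(0,2(s+\delta^2))$, where the
Taylor series of $h$ at $s+\delta^2$ converges uniformly. Integrate it by Lemma
\ref{lem:mixed}.
\end{proof}

If $\Xi=\Sigma\otimes I_K$, then $B_R=0$ and only the terms with $i=0$ remain. Formulae
(\ref{eq:svd}), (\ref{eq:james}) and (\ref{eq:size}) then give Theorem 2.1 of
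\citet{DC10a}. The constants in their Theorems 2.2 and 3.1 come from a further integration
of a homogeneous function of $D$ over a cone. That integral diverges, so we keep the
normalisation (\ref{eq:orbit}).

\section{Shape density}\label{sec:shape}

Taylor expansion cannot cover every generator. Suppose that $h$ vanishes on $[1,\infty)$,
as in the Pearson type II model, and that $\delta>1$. Then every term of (\ref{eq:size})
is zero, and so is every term of the shape series of \citet{DC10a}. We shall integrate out
the size first, which supplies enough regularity for a different expansion.

Let $\mu\ne0$; the case $\mu=0$ is in Section \ref{sec:central}. Define
$$
 g(x)=\omega\int_0^\infty r^{M-1}h(r^2-2\delta rx+\delta^2)\,dr,\qquad-1<x<1 .
$$
Fix $\nu\ge0$ such that $\int_0^1\rho^\nu h(\rho^2)\,d\rho<\infty$. The value $\nu=M-1$ is
admissible for \emph{every} generator, and $\nu=0$ is admissible if $h$ is bounded near
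the origin. Put $g_\nu(\theta)=g(\cos\theta)\sin^\nu\theta$.

\begin{lem}\label{lem:Lq}
The function $g_\nu$ belongs to $L^{3/2}(0,\pi)$.
\end{lem}
\begin{proof}
Substitute $\rho^2=(r-\delta\cos\theta)^2+\delta^2\sin^2\theta$, and let
$w=(\rho^2-\delta^2\sin^2\theta)^{1/2}$. Each $\rho>\delta\sin\theta$ comes from at most
two values of $r$. For them $|dr|=\rho\,d\rho/w$ and
$r\le w+\delta|\cos\theta|\le\rho+\delta$. Since $M\ge2$,
$$
 g(\cos\theta)\le2\omega\int_0^\infty h(\rho^2)\rho(\rho+\delta)^{M-2}k_\rho(\theta)\,d\rho,
$$
where $k_\rho(\theta)=1+\delta|\cos\theta|/w$ if $\delta\sin\theta<\rho$, and
$k_\rho(\theta)=0$ otherwise.

If $\rho\ge\delta$, then $k_\rho\le2$. If $\rho<\delta$, then
$k_\rho\le2\delta|\cos\theta|/w$ on its support. Using $|\cos\theta|^{3/2}\le|\cos\theta|$
and the variable $t=\delta\sin\theta/\rho$, we get
$$
 \int_0^\pi k_\rho^{3/2}\,d\theta\le2^{5/2}(\delta/\rho)^{1/2}\int_0^1(1-t^2)^{-3/4}\,dt .
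$$
Thus $\|k_\rho\sin^\nu\theta\|_{3/2}\le C(\rho/\delta)^{\nu-1/3}$ for $\rho<\delta$.
Minkowski's integral inequality bounds $\|g_\nu\|_{3/2}$ by a constant multiple of
$$
 \int_0^\delta\rho^{\nu+2/3}h(\rho^2)\,d\rho+\int_\delta^\infty\rho^{M-1}h(\rho^2)\,d\rho,
$$
which is finite.
\end{proof}

We may therefore define the cosine coefficients
$$
 \gamma_0=\frac1\pi\int_0^\pi g_\nu(\theta)\,d\theta,\qquad
 \gamma_l=\frac2\pi\int_0^\pi g_\nu(\theta)\cos l\theta\,d\theta\quad(l\ge1).
$$
Let $\mathcal T_l(\cos\theta)=\cos l\theta$ be the Chebyshev polynomial, and write
$$
 (1-x^2)^{-\nu/2}\,\mathcal T_l(x)=\sum_{j\ge0}\tau_{lj}x^j,\qquad|x|<1.
$$
Finally, with $s=\tr W'\Sigma^{-1}W$, set
\begin{equation}\label{eq:Psi}
 \Psi_j(W)=\frac{j!}{\delta^j\,|\Xi|^{1/2}}\sum_{i=0}^\infty
 \Big(\frac{M+j}2\Big)_i\,\frac{Z_{ij}(W)}{s^{(M+j)/2+i}} .
\end{equation}
These functions do not depend on $h$. Call $W$ \emph{regular} if its orbit contains neither
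of $\pm\mu/\|\mu\|$. A nonregular $W$ satisfies $WW'=\mu\mu'/\|\mu\|^2$, so almost every
$W$ is regular because $p\ge2$.

\begin{thm}\label{th:shape}
Let $\mu\neq0$, $\Xi$ and $h$ be arbitrary, and let $G$ be $O(K)$ or $SO(K)$. The series
(\ref{eq:Psi}) converges absolutely and uniformly on the sphere. For almost every $W$ the
shape density is
\begin{equation}\label{eq:main}
 f(W)=\sum_{l=0}^\infty\gamma_l\sum_{j\ge0}\tau_{lj}\Psi_j(W).
\end{equation}
Moreover:
\begin{enumerate}
\item If $\nu=0$, the inner sum stops at $j=l$. The sum $f_n$ of the terms with $l\le n$
converges to $f$ in $L^1(\sigma)$, and
\begin{equation}\label{eq:L1}
 \int|f-f_n|\,d\sigma\le\sum_{l>n}|\gamma_l| .
\end{equation}
\item If $g$ equals its Maclaurin series on $(-1,1)$, then for every regular $W$
\begin{equation}\label{eq:taylor}
 f(W)=\sum_{j=0}^\infty\frac{g^{(j)}(0)}{j!}\Psi_j(W).
\end{equation}
\end{enumerate}
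\end{thm}
\begin{proof}
Take $R=W$ in (\ref{eq:ab}), and write $x=\cos\theta=b/(\delta\sqrt a)$ with
$0\le\theta\le\pi$. The quantities $a$, $x$ and $\theta$ are functions of the unit matrix
$U=WH$. Replacing $r$ by $r/\sqrt a$ in (\ref{eq:orbit}) gives
\begin{equation}\label{eq:fg}
 f(W)=|\Xi|^{-1/2}\int_Ga^{-M/2}g(x)\,dH .
\end{equation}
Since $0\le\beta/s\le1-1/\eta$, the binomial series of $(s-\beta)^{-(M+j)/2}$ converges
uniformly and geometrically. Lemma \ref{lem:mixed} yields the convergence of
(\ref{eq:Psi}) and the identity
\begin{equation}\label{eq:Psiint}
 \Psi_j(W)=|\Xi|^{-1/2}\int_Ga^{-M/2}x^j\,dH .
\end{equation}
If $W$ is regular, the Cauchy--Schwarz inequality and compactness give $\max_G|x|<1$. Any
power series in $x$ which converges on $(-1,1)$ may then be integrated term by term. This
proves (\ref{eq:taylor}). It also shows that the $n$th partial sum of (\ref{eq:main}) is
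\begin{equation}\label{eq:fn}
 |\Xi|^{-1/2}\int_Ga^{-M/2}\,\frac{S_n(\theta)}{\sin^\nu\theta}\,dH,\qquad
 S_n(\theta)=\sum_{l\le n}\gamma_l\cos l\theta .
\end{equation}

We use the Carleson--Hunt theorem (\citet{Hu68}): if a periodic function lies in $L^q$,
$1<q<\infty$, its Fourier partial sums converge to it almost everywhere, and the supremum
of their moduli lies in $L^q$. By Lemma \ref{lem:Lq} this applies to the even extension of
$g_\nu$. So $S_n\to g_\nu$ almost everywhere, and $S^*=\sup_n|S_n|$ is integrable on
$(0,\pi)$.

Now $\theta(U)$ is the angle between $\Xi^{-1/2}U$ and $\Xi^{-1/2}\mu$. The map
$U\mapsto\Xi^{-1/2}U/\|\Xi^{-1/2}U\|$ is a diffeomorphism of the sphere, and the polar
angle of a uniform point has density proportional to $\sin^{M-2}\theta$. Hence $\theta(U)$
has a bounded density under $\sigma$. It follows that $S^*(\theta(U))$ is
$\sigma$-integrable, and that $S_n(\theta(U))\to g_\nu(\theta(U))$ for almost every $U$.

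If $(W,H)$ has law $\sigma\times dH$, then $WH$ has law $\sigma$. By Fubini's theorem, for
almost every $W$ the same integrability and convergence hold on the orbit of $W$, with
respect to $dH$. On a regular orbit $a^{-M/2}\sin^{-\nu}\theta$ is bounded. Dominated
convergence therefore takes (\ref{eq:fn}) to (\ref{eq:fg}), which proves (\ref{eq:main}).

For $\nu=0$ we have
$$
 \int|f-f_n|\,d\sigma\le\int|\Xi|^{-1/2}a^{-M/2}\,|g_0(\theta)-S_n(\theta)|\,d\sigma(U).
$$
The right side tends to zero by dominated convergence. The weight $|\Xi|^{-1/2}a^{-M/2}$
integrates to one, since it is the density of $Y/\|Y\|$ when the mean is zero. This gives
(\ref{eq:L1}).
\end{proof}

\section{Distributions excluding reflection}\label{sec:nr}

To make Theorems \ref{th:size} and \ref{th:shape} explicit for $SO(K)$, we need the
corresponding $Z_d$. The next lemma is an instance of the Bessel function identities of
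\citet{He55}; we include a direct proof.

\begin{lem}\label{lem:so}
The polynomial $Z_d$ for $SO(K)$ is the polynomial for $O(K)$ plus $Z_d^-$, where
$$
 Z^-_{K+2t}(A)=\frac{|A|}{K!}\sum_{\kappa\vdash t}
 \frac{C_\kappa(\frac14AA')}{t!\,(\frac12K+1)_\kappa},\qquad t\ge0,
$$
and $Z_d^-=0$ for all other $d$.
\end{lem}
\begin{proof}
Haar measure on $SO(K)$ is $1+|H|$ times Haar measure on $O(K)$. Hence
$Z_d^-(A)=\int_{O(K)}|H|\ip AH^d\,dH/d!$, and $Z_d^-(O_1AO_2)=|O_1||O_2|Z_d^-(A)$ for
orthogonal $O_1,O_2$. On diagonal matrices this polynomial is therefore symmetric, and odd
in each entry. By the SVD it vanishes unless $d=K+2t$, and then it has the form
$|A|\sum_{\kappa\vdash t}c_\kappa C_\kappa(AA')$.

Let $\Lambda:K\times K$ have independent standard Gaussian entries. Completing the square,
$$
 \E\big[|\Lambda|\etr(A'\Lambda)\big]=\etr(\tfrac12AA')\,\E|\Lambda+A|
 =|A|\etr(\tfrac12AA').
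$$
On the left replace $\Lambda$ by $\Lambda H$, and average over $O(K)$. The terms of degree
$K+2t$ give
$$
 \sum_\kappa c_\kappa\,\E\big[|\Lambda\Lambda'|\,C_\kappa(AA'\Lambda\Lambda')\big]
 =\frac{(\tr AA')^t}{2^tt!}=\sum_\kappa\frac{C_\kappa(AA')}{2^tt!}.
$$
The weight $|\Lambda\Lambda'|$ has mean $K!$, and it turns the Wishart law with $K$ degrees
of freedom into that with $K+2$. For a standard Wishart matrix $S$ with $n$ degrees of
freedom, $\E\,C_\kappa(BS)=2^t(n/2)_\kappa C_\kappa(B)$ (\citet[Theorem 7.2.7]{Mu82}).
Linear independence of the $C_\kappa$ gives $c_\kappa^{-1}=4^tt!\,K!\,(\frac12K+1)_\kappa$.
\end{proof}

In \citet[Section 4]{DC10a} reflection is excluded by halving the density. With our
reference measures, that rule says that the two groups give the same $f$. For the Gaussian
model with $\Xi=\Sigma\otimes I_K$, Lemma \ref{lem:so} and (\ref{eq:gauss}) below show that
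the difference is $|W'\Sigma^{-1}\mu|$ times a positive function. So in this model the rule
holds exactly when $\rank\mu<K$.

\section{Central case}\label{sec:central}

\begin{cor}
If $\mu=0$, then for every generator the shape density is
$$
 f(W)=|\Xi|^{-1/2}\sum_{i=0}^\infty\Big(\frac M2\Big)_i\,s^{-M/2-i}Z_{i0}(W).
$$
\end{cor}
\begin{proof}
By (\ref{eq:orbit}) and the normalisation of $h$, $f(W)=|\Xi|^{-1/2}\int_Ga^{-M/2}dH$.
Expand as in (\ref{eq:Psiint}) with $j=0$.
\end{proof}

\section{Some particular models}\label{sec:models}

Pearson type II models are covered by (\ref{eq:main}) with $\nu=0$. The simpler series
(\ref{eq:taylor}) applies to the Kotz type I generators, $h(y)\propto y^{T-1}e^{-y/2}$, and
to those of Pearson type VII, $h(y)\propto(1+y)^{-\alpha}$ with $\alpha>M/2$. Indeed, for
complex $|x|\le c<1$ the number $y=r^2-2\delta rx+\delta^2$ satisfies
$$
 (1-c)(r^2+\delta^2)\le\mathrm{Re}\,y\le|y|\le2(r^2+\delta^2).
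$$
So for these generators $g$ is holomorphic in the unit disc, with
$$
 g^{(j)}(0)=\omega(-2\delta)^j\int_0^\infty r^{M+j-1}h^{(j)}(r^2+\delta^2)\,dr .
$$

In the Gaussian case the terms can be grouped by degree. We bound the relative error, since
that is what controls a log-likelihood.

\begin{thm}\label{th:gauss}
For Gaussian $Y$, any $\mu$ and $\Xi$, either group and every $W$,
\begin{equation}\label{eq:gauss}
 f(W)=\frac{e^{-\delta^2/2}}{|\Xi|^{1/2}\,\Gamma(\frac M2)}\sum_{d=0}^\infty
 \frac{\Gamma(\frac{M+d}2)}{s^{(M+d)/2}}\sum_{2i+j=d}2^{j/2}Z_{ij}(W).
\end{equation}
The sum $\hat f_n$ of the terms with $d\le n$ satisfies
\begin{equation}\label{eq:rel}
 \sup_W\left|\frac{\hat f_n(W)}{f(W)}-1\right|\le\exp\Big(2M+4\delta^2-\frac n{6\eta}\Big).
\end{equation}
For fixed $K$, given $A_W$ and $B_W$, the inner sums for all $d\le n$ can be computed in
$O(n^{1+K(K-1)/2})$ arithmetic operations.
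\end{thm}
\begin{proof}
By (\ref{eq:orbit}), $f(W)$ is the prefactor in (\ref{eq:gauss}) times $\int_Gu\,dH$, where
$$
 u=2\int_0^\infty r^{M-1}\exp(-ar^2+\sqrt2\,br)\,dr .
$$
Write $\exp(\beta r^2+\sqrt2\,br)=\sum_de_dr^d$, and put
$u_d=\Gamma(\frac{M+d}2)s^{-(M+d)/2}e_d$. By Lemma \ref{lem:mixed}, $\int_Ge_d\,dH$ is the
inner sum in (\ref{eq:gauss}).

Let $z=(1+1/(2\eta))^{1/2}$. From (\ref{eq:ab}) we have $0\le\beta\le(\eta-1)a$, so
$s-z^2\beta\ge a/2$. Also $\sqrt2\,z|b|r\le ar^2/4+3\delta^2$. Hence
\begin{align*}
 \sum_d|u_d|z^d&\le2\int_0^\infty r^{M-1}\exp\{-(s-z^2\beta)r^2+\sqrt2\,z|b|r\}\,dr\\
 &\le e^{3\delta^2}\,\Gamma(M/2)\,(a/4)^{-M/2}.
\end{align*}
This estimate justifies $u=\sum_du_d$ and the integration over $G$, which proves
(\ref{eq:gauss}). On the other hand $\sqrt2\,|b|r\le ar^2+\delta^2/2$, so that
$u\ge e^{-\delta^2/2}\Gamma(M/2)(2a)^{-M/2}$. Therefore
$$
 \sum_{d>n}|u_d|\le8^{M/2}e^{7\delta^2/2}z^{-n}u .
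$$
Integrating over $G$ and using $\log z\ge1/(6\eta)$ gives (\ref{eq:rel}).

For the computation, use the recurrence
$$
 e_{-1}=0,\qquad e_0=1,\qquad d\,e_d=\sqrt2\,b\,e_{d-1}+2\beta\,e_{d-2}.
$$
In Hurwitz's parametrisation, a Haar element of $SO(K)$ is a product of $K(K-1)/2$ plane
rotations. Their angles are independent, with densities proportional to integer powers of
the sine (\citet{DF17}). In each angle, $b$, $\beta$ and $e_d$ are trigonometric polynomials
of degree at most $1$, $2$ and $d$. One step of the recurrence thus takes
$O(d^{K(K-1)/2})$ operations on coefficients. So does the integration of $e_d$, since each
monomial gives a product of elementary integrals. For $O(K)$, average the results for $W$
and $W\diag(-1,1,\dots,1)$.
\end{proof}

Thus $n\ge6\eta\{2M+4\delta^2+\log(1/\varepsilon)\}$ guarantees relative error
$\varepsilon$ at every shape. The cost in exact arithmetic is $O(n^2)$ in the plane and
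$O(n^4)$ in space. For concentrated data and error measured in $L^1$, the series
(\ref{eq:main}) can be stopped much earlier.

\begin{cor}\label{cor:kotz}
Let $h(y)\propto y^{T-1}e^{-y/2}$ with $T$ a positive integer, and let $\nu=0$. There is a
constant $C=C(M,T)$ such that, for every $\Xi$ and $1\le n\le2\delta^2$,
$$
 \int|f-f_n|\,d\sigma\le C(1+\delta)^{M+2T-1}\exp\Big(-\frac{n^2}{4\delta^2}\Big).
$$
\end{cor}
\begin{proof}
Here $g$ is entire. For $0<v\le1$ we have $|\cos(\theta\pm iv)|\le\cosh v\le2$ and
$\sinh^2v\le2v^2$. Hence, with constants depending only on $M$ and $T$,
\begin{align*}
 |g(\cos(\theta\pm iv))|
 &\le C_1e^{\delta^2\sinh^2v/2}\int_0^\infty r^{M-1}(r+2\delta)^{2T-2}
 e^{-(r-\delta\cosh v)^2/2}\,dr\\
 &\le C_2(1+\delta)^{M+2T-3}e^{\delta^2v^2}.
\end{align*}
Shifting the contour in the Fourier integral bounds $|\gamma_l|$ by $2e^{-lv}$ times the
last expression. Now use (\ref{eq:L1}) and $\sum_{l>n}e^{-lv}\le e^{-nv}/v$, with
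$v=n/(2\delta^2)$.
\end{proof}

For comparison, take the Gaussian model with $\Xi=\Sigma\otimes I_K$ and $G=O(K)$. Then
(\ref{eq:gauss}) is the classical zonal series. Its term of zonal degree $t$ is
nonnegative. The mass of this term is $e^{-\delta^2/2}\E(\delta\xi)^{2t}/(2t)!$ with $\xi$
standard normal, that is, the Poisson probability $e^{-\delta^2/2}(\delta^2/2)^t/t!$. An
$L^1$ error below $1/2$ therefore requires degree at least $(\frac12-o(1))\delta^2$ as
$\delta\to\infty$. In the same model $f_n$ contains zonal polynomials of degree at most
$n/2$. For fixed $M$, Corollary \ref{cor:kotz} reaches any fixed error with degree
$O(\delta\sqrt{\log\delta})$.

\section{Identifiability of the Gaussian model}\label{sec:id}

Let $Y$ and $\tilde Y$ be Gaussian, with parameters $(\mu,\Xi)$ and
$(\tilde\mu,\tilde\Xi)$. Call them \emph{equivalent} if $\tilde Y$ has the law of $cYH$ for
some fixed $c>0$ and $H\in O(K)$. Equivalent models have the same reflection shape law. To
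prove a converse, we integrate the shape density over certain subspheres, on which the
average over $G$ disappears.

For $V:p\times q$ of rank $q<p$, let $\Xi_V$ be the covariance of $V'Y$, and put
$$
 Q(V)=\ip{V'\mu}{\Xi_V^{-1}(V'\mu)},\qquad
 \varrho(V)=|\Xi_V|^{-1}\big(\E[\,\|Y\|^{qK}\mid V'Y=0]\big)^2 .
$$
Conditioning refers to the usual Gaussian conditional law. Its mean and covariance are
polynomials in $V$ divided by $|\Xi_V|$. So for even $q$ both $Q$ and $\varrho$ are
rational in $V$, with a power of $|\Xi_V|$ as denominator. Also $\varrho$ is positive and
homogeneous of degree $-2qK$.

\begin{lem}\label{lem:slice}
Let $Y$ and $\tilde Y$ have the same reflection shape law, and let $q<p$ be even. For every
$O(K)$-invariant homogeneous polynomial $\psi$ of degree $qK$, the quantity
\begin{equation}\label{eq:slice}
 |\Xi_V|^{-1/2}e^{-Q(V)/2}\,\E[\psi(Y)\mid V'Y=0]
\end{equation}
is the same in the two models. Moreover $Q-\tilde Q$ and $\varrho/\tilde\varrho$ are
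constant in $V$.
\end{lem}
\begin{proof}
Up to a factor free of the parameters, (\ref{eq:slice}) is the integral of $\psi\varphi$
over the subspace $\{V'Y=0\}$. This subspace is $O(K)$-invariant and has dimension $M-qK$.
In its polar coordinates the radial power is $r^{M-qK-1}r^{qK}=r^{M-1}$. By
(\ref{eq:orbit}), the integral equals $\omega^{-1}$ times the integral of $\psi f$ over the
unit sphere of the subspace. Gaussian shape densities are continuous, so $f=\tilde f$
everywhere. This proves the first claim.

Taking $\psi=\|Y\|^{qK}$ gives $e^{Q-\tilde Q}=\varrho/\tilde\varrho$. Restrict this
identity to a line through a fixed $V$ of rank $q$, and continue it analytically. A
nonconstant rational function of one variable has a pole on the Riemann sphere. Its
exponential has an essential singularity there, and cannot be rational. So $Q-\tilde Q$ is
constant on each such line, and hence constant.
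\end{proof}

\begin{thm}\label{th:id}
\leavevmode
\begin{enumerate}
\item Let $N\ge4$. Two Gaussian models with arbitrary means and covariances
$\Sigma\otimes\Theta$ and $\tilde\Sigma\otimes\tilde\Theta$ have the same reflection shape
law if and only if they are equivalent.
\item Let $N\ge K+5$ and $\rank\mu=K$. For every $\Xi$ outside a proper algebraic set
depending on $\mu$, each Gaussian model with the same reflection shape law as $(\mu,\Xi)$
is equivalent to $(\mu,\Xi)$.
\end{enumerate}
\end{thm}
\begin{proof}[Proof of 1]
Take $q=2$, so that $|\Xi_V|=|V'\Sigma V|^K|\Theta|^2$. We first check that $|V'\Sigma V|$
is irreducible over $\RR$. It has bidegree $(2,2)$ in the columns $v_1,v_2$ of $V$, so its
factors are bihomogeneous. It is positive on the matrices of rank two, which form a
connected set because $p\ge3$. Each factor has constant sign there, and so has even degree
in each column. A proper factorisation would thus have the form
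$\alpha_1(v_1)\alpha_2(v_2)$. This is impossible, as the polynomial vanishes identically
for $v_1=v_2$.

By Lemma \ref{lem:slice}, the reduced denominator of $\varrho$ divides a power of
$|V'\Sigma V|$ and a power of $|V'\tilde\Sigma V|$. It is not constant, because $\varrho$
has negative degree. So these two irreducible polynomials are proportional. Diagonalising
$\Sigma$ and $\tilde\Sigma$ simultaneously, we find that the eigenvalues of
$\Sigma^{-1}\tilde\Sigma$ have all their pairwise products equal. Since $p\ge3$, the
eigenvalues coincide, and $\tilde\Sigma$ is a multiple of $\Sigma$.

Multiplying both models on the left by an invertible matrix preserves equality of shape
laws, and also equivalence. We may therefore assume $\Sigma=\tilde\Sigma=I_p$.

The next step is the argument of \citet{Ko67}. For orthonormal $v_1,v_2,v_3$, the variables
$\|v_i'Y\|$ are independent, and their ratios are functions of the reflection shape. The
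functions
$$
 \ell_i(t)=\log\E\|v_i'\tilde Y\|^t-\log\E\|v_i'Y\|^t
$$
are smooth near zero, vanish at zero, and satisfy $\ell_1(t)+\ell_2(u)+\ell_3(-t-u)=0$.
Differentiating in $t$ and $u$ gives $\ell_3''=0$, so $\ell_1$ is linear. Hence for each
unit vector $v$ there is $c>0$ such that $\|v'\tilde Y\|$ has the law of $c\|v'Y\|$.

Let $\Pi_\lambda$ be the spectral projection of $\Theta$ for the eigenvalue $\lambda$. The
Gaussian Laplace transform gives
$$
 -2\frac d{dt}\log\E\,e^{-t\|v'Y\|^2/2}
 =\sum_\lambda\left\{\frac{\lambda\rank\Pi_\lambda}{1+t\lambda}
 +\frac{v'\mu\Pi_\lambda\mu'v}{(1+t\lambda)^2}\right\}.
$$
By uniqueness of partial fractions, $\tilde\Theta$ and $c^2\Theta$ have the same
eigenvalues and multiplicities. In particular $c$ does not depend on $v$. After replacing
$\tilde Y$ by an equivalent model, we have $c=1$ and $\tilde\Theta=\Theta$. The double
poles now give $\tilde\mu\Pi_\lambda\tilde\mu'=\mu\Pi_\lambda\mu'$ for each $\lambda$.
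Thus $\tilde\mu\Pi_\lambda$ and $\mu\Pi_\lambda$ differ by an orthogonal map of the
eigenspace. The direct sum $H$ of these maps satisfies $\tilde\mu=\mu H$ and
$H'\Theta H=\Theta$.
\end{proof}

\begin{proof}[Proof of 2]
After a left multiplication, assume that $\mu=(I_K,0)'$. Let $Y_1$ consist of the first $K$
rows of $Y$. We recover the model up to a linear map of $\RR^K$, and then show that this
map is a similarity.

\emph{The mean.} Take $q=4$. The function $Q$ is nonnegative, and vanishes exactly when the
columns of $V$ lie in $\ker\mu'$; similarly for $\tilde Q$. Both kernels have dimension at
least $p-K\ge4$, so both functions attain zero. Lemma \ref{lem:slice} gives $Q=\tilde Q$,
and then $\ker\mu'=\ker\tilde\mu'$. Hence $\tilde\mu=\mu C$ with $C$ invertible. The model
$\tilde YC^{-1}$ has mean $\mu$ and the same function $Q$.

\emph{The covariance.} Let $Y_2$ consist of any four of the remaining rows, and let
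$\Xi_{11},\Xi_{12},\Xi_{22}$ be the covariance blocks of $(Y_1,Y_2)$. For $U:4\times K$
choose $V$ so that $V'Y=UY_1-Y_2$. This matrix has mean $U$, and for every
$\Lambda:4\times K$
$$
 \ip\Lambda{\Xi_V\Lambda}=\ip\Lambda{\Xi_{22}\Lambda}
 -2\ip{U'\Lambda}{\Xi_{12}\Lambda}+\ip{U'\Lambda}{\Xi_{11}(U'\Lambda)} .
$$
Set $U=\Xi_{22}\Lambda$ and $\Phi(\Lambda)=(\Xi_{22}\Lambda)'\Lambda$. Expanding
$\Xi_V^{-1}$ about $U=0$ gives
\begin{equation}\label{eq:Qexp}
 Q=\ip U{\Xi_{22}^{-1}U}+2\ip\Phi{\Xi_{12}\Lambda}-\ip\Phi{\Xi_{11}\Phi}+P_4+O(\|U\|^5),
\end{equation}
where $P_4$ is a quartic form which depends only on $\Xi_{22}$ and $\Xi_{12}$. The
quadratic term determines $\Xi_{22}$. The cubic and quartic terms then determine $\Xi_{12}$
and $\Xi_{11}$, provided that the linear maps
\begin{equation}\label{eq:maps}
 \mathcal L\longmapsto\ip{\Phi(\Lambda)}{\mathcal L\Lambda},\qquad
 \mathcal S\longmapsto\ip{\Phi(\Lambda)}{\mathcal S\Phi(\Lambda)}
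\end{equation}
into polynomials in $\Lambda$ are injective. Here
$\mathcal L:\RR^{4\times K}\to\RR^{K\times K}$ is linear and $\mathcal S$ is self-adjoint.
The matrices of these maps are polynomial in $\Xi_{22}$. So injectivity for one $\Xi_{22}$
implies injectivity outside a proper algebraic set.

Let $\lambda_1',\dots,\lambda_4'$ be the rows of $\Lambda$, and let $\Xi_{22}$ multiply the
$i$th row by $\Theta_i=\diag(1^i,2^i,\dots,K^i)$. Then
$\Phi=\sum_i\Theta_i\lambda_i\lambda_i'$. The values of the $i$th summand span
$E_i=\{\Theta_iS:S=S'\}$. For $i\ne j$ we have $E_i+E_j=\RR^{K\times K}$. To see this,
consider the pair of entries $(k,l)$ and $(l,k)$ with $k\ne l$, and note that $(k^i,l^i)$
and $(k^j,l^j)$ are linearly independent.

Write $\mathcal L\Lambda=\sum_j\mathcal L_j\lambda_j$, and suppose that the first
polynomial in (\ref{eq:maps}) vanishes. Its part of bidegree $(2,1)$ in
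$(\lambda_i,\lambda_j)$ shows that $\mathcal L_j\lambda_j$ is orthogonal to $E_i$ for all
$i\ne j$. Hence $\mathcal L=0$. If the second polynomial vanishes, its part of bidegree
$(2,2)$ shows that $\mathcal SE_j$ is orthogonal to $E_i$ for all $i\ne j$. Hence
$\mathcal SE_j=0$ for every $j$, and $\mathcal S=0$.

The finitely many choices of $Y_2$ cover all pairs of rows. So, for $\Xi$ outside a proper
algebraic set, $\tilde YC^{-1}$ has covariance $\Xi$. That is, $\tilde Y$ has the law of
$YC$.

\emph{The map $C$.} Rescale so that $|C|=\pm1$. Apply Lemma \ref{lem:slice} to $Y$ and
$YC$, with $q=2$, with $V$ selecting the last two rows, and with
$\psi(Y)=\|w'Y_1\|^{2K}$. The factors in front of the expectation in (\ref{eq:slice})
agree. Hence the form $\chi(z)=\|C'z\|^{2K}-\|z\|^{2K}$ satisfies
$$
 \E[\chi(Y_1'w)\mid V'Y=0]=0\qquad\text{for all }w\in\RR^K .
$$
The left side, as a function of $\chi$, defines an endomorphism of the forms of degree $2K$
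on $\RR^K$, whose matrix is rational in $\Xi$. Replace $\Xi$ by $\varepsilon\Xi$ and let
$\varepsilon\to0$. The conditional mean of $Y_1$ stays equal to $I_K$ and its conditional
covariance tends to zero, so the endomorphism tends to the identity. It is therefore
invertible outside a proper algebraic set. There $\chi=0$, and $C$ is orthogonal.
\end{proof}

Shape without reflection determines reflection shape, so it also determines the parameters
up to equivalence in these two cases. The theorem further shows that the densities of this
paper cannot be recovered from those of \citet{DC10a} by a change of Gaussian parameters.

\begin{cor}
Let $N\ge4$, and let $Y$ be Gaussian with covariance $\Sigma\otimes\Theta$, where $\Theta$
is not scalar. Then no Gaussian model with covariance $\tilde\Sigma\otimes I_K$ has the
shape law of $Y$. In particular $Y$ and $Y\Theta^{-1/2}$ have different shape laws.
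\end{cor}
\begin{proof}
Equivalence would make $H'\Theta H$ scalar for some $H\in O(K)$.
\end{proof}

\subsection{Example: two planar models with the same shape law}

The exceptional set in part 2 of Theorem \ref{th:id} cannot be omitted in general. Let
$K=2$ and $N\ge3$, and let $J$ be the rotation through $\pi/2$. Let $\varphi_\pm$ be the
Gaussian densities of $Y_1:2\times2$ with mean $I_2$ and
$$
 \Var\ip\Lambda{Y_1}=\|\Lambda\|^2\pm\tfrac12\ip\Lambda{I_2}\ip\Lambda J .
$$
Both forms are positive definite. In both models let the other rows of $Y$ be standard
Gaussian, independent of each other and of $Y_1$. The models differ in the sign of the
correlation between the errors of scale and of rotation. They are not equivalent, because
equality of the means forces $cH=I_2$.

Any $2\times2$ matrix can be written as $SH_0$ with $S$ symmetric and $H_0\in SO(2)$. Let
$O$ be a reflection which commutes with $S$. Since $OJO'=-J$, for $H\in SO(2)$ we have
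$$
 \varphi_-(SH)=\varphi_+(OSHO')=\varphi_+(SH^{-1}).
$$
The density of the other rows is constant on orbits. Integrating over $H$, we see that the
two models have the same $F$, and therefore the same shape law, with or without reflection.

Two questions remain open here: the exact description of the exceptional covariances, and
identifiability for non-Gaussian generators.

\end{document}
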